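\documentclass[11pt]{article}

\usepackage[total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\Sy{{\mathbb S}}
\def\D{{\mathcal D}}
\def\F{{\mathcal F}}
\def\J{{\mathcal J}}
\newcommand{\st}{{\rm s.t.}}
\newcommand{\musdp}{\mu_{\rm SDP}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{SDP bounds via quadratic cuts for mixed-integer quadratic programs: a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two relaxations of nonconvex mixed-integer quadratic programs with linear equalities: a semidefinite program, and a semi-infinite program made of quadratic cuts. Nohra, Raghunathan and Sahinidis proved that they give the same bound whenever an auxiliary semidefinite program is strictly feasible. We give a short, self-contained proof that uses no auxiliary program and no duality, minimax or separation theorem. We penalize the equality constraints of the semidefinite relaxation and observe that the scaled residual at a minimizer defines one of the cuts. Compactness then finishes the argument. Strict feasibility is not needed, so problems with binary variables are covered as well.
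\end{abstract}

\section{Introduction}
\label{intro}

This paper concerns lower bounds for the problem
\begin{equation}
\label{problem}
\begin{array}{cl}
\underset{x \in \R^n}{\min}\; & x^T Q x + q^T x\\
\st & Ax = b\\
    & x_i \in S_i, \; \forall i \in [n] := \{1,\dots,n\}
\end{array}
\end{equation}
with data $Q = Q^T \in \R^{n\times n}$, $q \in \R^n$, $A \in \R^{m \times n}$, $b \in \R^m$ and compact sets $S_i \subset \R$. No convexity is assumed. Suitable choices of the $S_i$ give continuous, binary and bounded integer variables.

Semidefinite programming (SDP) relaxations of~\eqref{problem} give strong bounds, but they are costly inside a branch-and-bound search. It is therefore useful to know when quadratic cuts in a few variables achieve the same bounds. Results of this kind go back to Fujie and Kojima~\cite{fk:97}, who related the SDP relaxation of a quadratically constrained program to its convex quadratic valid inequalities.

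Dong~\cite{d:16} treated~\eqref{problem} without equality constraints, using cuts obtained by perturbing the diagonal of $Q$ until the matrix is positive semidefinite. Nohra, Raghunathan and Sahinidis~\cite{nrs:22} enlarged this family by requiring semidefiniteness only on the nullspace of $A$. Their main theorem~\cite[Theorem~1]{nrs:22} states that the resulting semi-infinite convex program (SICP) has the same optimal value as an SDP relaxation, provided that a reduced form of this SDP is strictly feasible. They characterize the feasible matrices, rewrite the SDP in nullspace coordinates, form and simplify its dual, and obtain an optimal perturbation from strong duality. Hu and Xu~\cite{hx:26} recently used a similar reduction, together with duality, for convex reformulations of binary programs.

The shortest earlier route known to us is to fix the vector variables and dualize only over the matrix variable. Dong does this for $m=0$ in Theorem~2 of the March 2014 preprint of~\cite{d:16}. Wang and K{\i}l{\i}n\c{c}-Karzan~\cite[Lemma~1]{wk:22} do it for general quadratically constrained programs, using conic strong duality and a minimax theorem. These arguments need strict feasibility only on the dual side. For~\eqref{problem} this is automatic, so they can be adapted to remove the hypothesis of~\cite{nrs:22}, and we do not claim its removal as a new idea. However, they leave the essential step, the existence of a suitable matrix, to the strong duality theorem.

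Our first contribution is a proof that carries out this step directly, in about the space that the other proofs need to derive the dual. We minimize a quadratic penalty function, differentiate it in two kinds of directions, and intersect a decreasing sequence of compact sets. Reading multipliers off the residuals of a penalty function is a classical device of Beltrami~\cite{b:69} and McShane~\cite{m:73}; see~\cite{hs:24} for conic constraints. The particular function we use appears, up to sign and an additive constant, in the proof of~\cite[Proposition~8]{nrs:22}, where it is the dual objective of a regularized separation problem. Our observation is that it also proves the main theorem.

Our second contribution is to draw two consequences from the same argument. The bounds of the one-parameter family of SICPs in~\cite{nrs:22} converge to the SDP bound, and the comparison with other SDP relaxations in~\cite[Theorem~2]{nrs:22} holds without strict feasibility.

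The whole proof of the main theorem is in \S\ref{equivalence}. The consequences, which that proof does not use, are given in \S\ref{consequences} together with an example. We close in \S\ref{conclusions}.

We write $\Sy^n$ for the real symmetric $n\times n$ matrices, $\langle M,P\rangle = \sum_{i,j} M_{ij}P_{ij}$ for their inner product, and $\|\cdot\|$ for the Euclidean norm. For $d \in \R^n$ we put $Q_d := Q + \diag(d)$. Optimal values are infima, equal to $+\infty$ for infeasible problems. We need two elementary facts about a matrix $M \succeq 0$: it is a finite sum of matrices $ww^T$, and $|M_{ij}| \le \max_l M_{ll}$ for all $i,j$.

\section{Formulation and equivalence of the relaxations}
\label{equivalence}

\subsection{The semi-infinite and semidefinite relaxations}

Both relaxations use a variable $y_i$ in place of $x_i^2$, and restrict $(x,y)$ to the compact set
\[
\F := \bigl\{(x,y) \in \R^n \times \R^n : Ax = b, \;\; (x_i,y_i) \in \conv\{(s,s^2) : s \in S_i\}, \; \forall i \in [n]\bigr\}.
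\]
The admissible diagonal perturbations are
\begin{align*}
\D_\alpha &:= \{d \in \R^n : Q_d + \alpha A^TA \succeq 0\}, \qquad 0 \le \alpha < \infty,\\
\D_\infty &:= \{d \in \R^n : w^TQ_dw \ge 0 \text{ whenever } Aw = 0\}.
\end{align*}
The second condition is written in~\cite{nrs:22} as $Z^TQ_dZ \succeq 0$, with $Z$ a basis of the nullspace of $A$. Directly from the definitions, $\D_\alpha \subseteq \D_\beta$ for $0 \le \alpha \le \beta \le \infty$. For $\alpha \in [0,\infty]$, let $\mu_\alpha$ be the optimal value of the SICP
\begin{subequations}
\label{sicp}
\begin{align}
\min_{(x,y) \in \F,\, v \in \R}\;\; & v + q^Tx\\
\st\;\; & v \ge h_d(x,y) := x^TQ_dx - d^Ty, \; \forall d \in \D_\alpha,
\end{align}
\end{subequations}
and let $\musdp$ be the optimal value of the SDP
\begin{subequations}
\label{sdp}
\begin{align}
\min_{(x,y) \in \F,\, X \in \Sy^n}\;\; & \langle Q,X\rangle + q^Tx\\
\st\;\; & X - xx^T \succeq 0\\
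& X_{ii} = y_i, \; \forall i \in [n]\\
& \langle A^TA,X\rangle - 2b^TAx + b^Tb = 0. \label{sdp_eq}
\end{align}
\end{subequations}
The conclusion of~\cite[Theorem~1]{nrs:22} is that $\musdp = \mu_\infty$.

\subsection{Passing between the two formulations}

Given $(x,y) \in \F$ and $X \in \Sy^n$, we abbreviate
\[
W := X - xx^T, \qquad r_i := X_{ii} - y_i, \; \forall i \in [n].
\]
Because $Ax = b$, the constraints of~\eqref{sdp} read
\begin{equation}
\label{constraints}
W \succeq 0, \qquad r = 0, \qquad \langle A^TA,W\rangle = 0.
\end{equation}
Both directions of the proof use the following identity, which holds for all $d$ and $X$ and is checked by expanding its last term:
\begin{equation}
\label{identity}
h_d(x,y) = \langle Q,X\rangle + d^Tr - \langle Q_d,W\rangle.
\end{equation}
The first direction is the usual validity argument, as in~\cite{d:16,nrs:22}.

\begin{proposition}
\label{validity}
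If $(x,y,X)$ is feasible in~\eqref{sdp}, then $h_d(x,y) \le \langle Q,X\rangle$ for every $d \in \D_\infty$.
\end{proposition}

\begin{proof}
Write $W = \sum_l w_lw_l^T$. Since $\sum_l \|Aw_l\|^2 = \langle A^TA,W\rangle = 0$, we have $Aw_l = 0$ for every $l$. Hence $\langle Q_d,W\rangle = \sum_l w_l^TQ_dw_l \ge 0$, and the claim follows from~\eqref{identity} with $r=0$.
\end{proof}

For the other direction, fix $(x,y) \in \F$. For $k = 1,2,\dots$, define the penalty function
\begin{equation}
\label{penalty}
p_k(X) := \langle Q,X\rangle + k\left[\langle A^TA,W\rangle + \|r\|^2\right]
\quad \text{on the domain } \{X \in \Sy^n : X \succeq xx^T\}.
\end{equation}
Both terms in the bracket are nonnegative on this domain. By~\eqref{constraints}, the bracket vanishes exactly when $(x,y,X)$ is feasible in~\eqref{sdp}. The key step is that some cut is at least as large as the minimum of $p_k$.

\begin{proposition}
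\label{residual}
The sublevel sets of $p_k$ are compact, so $p_k$ has a minimizer $X$. At this minimizer, the vector $d := 2kr$ belongs to $\D_k$ and satisfies $p_k(X) \le h_d(x,y)$.
\end{proposition}

\begin{proof}
Every $X$ in the domain is positive semidefinite. With $\kappa := \sum_{i,j}|Q_{ij}|$, this gives
\begin{equation}
\label{bounds}
|X_{ij}| \le \|y\| + \|r\|, \qquad p_k(X) \ge \|r\|^2 - \kappa\left(\|y\| + \|r\|\right).
\end{equation}
On a sublevel set, the second inequality bounds $r$, and then the first bounds $X$. Sublevel sets are also closed, and therefore compact.

Let $X$ be a minimizer. The gradient of $p_k$ at $X$ is
\[
G = Q + kA^TA + \diag(2kr) = Q_d + kA^TA.
\]
The domain contains $X + t\,ww^T$ for all $w \in \R^n$ and $t \ge 0$, so $w^TGw \ge 0$. Thus $d \in \D_k$. The domain also contains $X + tW$ for $|t| \le 1$, so $\langle G,W\rangle = 0$. Thus $-\langle Q_d,W\rangle = k\langle A^TA,W\rangle$, and~\eqref{identity} becomes
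\[
h_d(x,y) = \langle Q,X\rangle + 2k\|r\|^2 + k\langle A^TA,W\rangle \ge p_k(X). \qedhere
\]
\end{proof}

We can now prove~\cite[Theorem~1]{nrs:22}, without its hypothesis and for feasible sets as well as optimal values.

\begin{theorem}
\label{main}
A point $(x,y,v)$ is feasible in~\eqref{sicp} with $\alpha = \infty$ if and only if there is a matrix $X$ such that $(x,y,X)$ is feasible in~\eqref{sdp} and $\langle Q,X\rangle \le v$. In particular, $\musdp = \mu_\infty$.
\end{theorem}

\begin{proof}
The ``if'' part is Proposition~\ref{validity}. Conversely, let $(x,y,v)$ be feasible in~\eqref{sicp} with $\alpha = \infty$. Since $\D_k \subseteq \D_\infty$, Proposition~\ref{residual} shows that each set $\{X \succeq xx^T : p_k(X) \le v\}$ is nonempty and compact. These sets decrease as $k$ grows, so they have a common point $X$. As $p_k(X) \le v$ for every $k$, the bracket in~\eqref{penalty} is zero. Hence $(x,y,X)$ is feasible in~\eqref{sdp} and $\langle Q,X\rangle \le v$. Adding $q^Tx$ and taking infima gives $\musdp = \mu_\infty$.
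\end{proof}

\section{Further consequences of the penalty argument}
\label{consequences}

\subsection{Relaxations with a finite parameter}

The algorithm of~\cite{nrs:22} works with a large finite $\alpha$, which raises the question of whether $\mu_\alpha$ approaches the SDP bound. It does, because the cut found in Proposition~\ref{residual} already lies in $\D_k$.

\begin{proposition}
\label{limit}
The bound $\mu_\alpha$ is nondecreasing in $\alpha$ and tends to $\musdp$ as $\alpha \to \infty$.
\end{proposition}

\begin{proof}
The inclusions between the sets $\D_\alpha$ and Theorem~\ref{main} show that $\mu_\alpha$ is nondecreasing and at most $\musdp$. It remains to prove that $\musdp \le \theta$ for every real $\theta > \sup_k \mu_k$. For each $k$, problem~\eqref{sicp} with $\alpha = k$ has a feasible point with $v + q^Tx \le \theta$. We now display the dependence of $p_k$ on $(x,y)$. By Proposition~\ref{residual}, the set
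\[
\bigl\{(x,y,X) : (x,y) \in \F, \;\; X \succeq xx^T, \;\; p_k(x,y,X) + q^Tx \le \theta\bigr\}
\]
is nonempty. It is compact by~\eqref{bounds} and the compactness of $\F$, and it decreases with $k$. At a point common to all these sets the bracket in~\eqref{penalty} vanishes. This point is feasible in~\eqref{sdp}, with objective value at most $\theta$.
\end{proof}

\subsection{Comparison with other semidefinite relaxations}

Let $f_j(x) = x^TC_jx + c_j^Tx + \gamma_j$, $j \in \J$, be any quadratic functions that vanish whenever $Ax = b$. Denote by $\mu_\J$ the optimal value of~\eqref{sdp} after~\eqref{sdp_eq} is replaced with
\begin{equation}
\label{lifted}
\langle C_j,X\rangle + c_j^Tx + \gamma_j = 0, \; \forall j \in \J.
\end{equation}
The next statement is~\cite[Theorem~2]{nrs:22} with the strict feasibility hypothesis removed. The original proof uses the description of all such $f_j$ by Faye and Roupin~\cite{fr:07}, which we do not need.

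\begin{theorem}
For every such family of functions, $\mu_\J \le \musdp = \mu_\infty$.
\end{theorem}

\begin{proof}
Let $(x,y,X)$ be feasible in~\eqref{sdp}. As in Proposition~\ref{validity}, write $W = \sum_l w_lw_l^T$ with $Aw_l = 0$. The polynomial $t \mapsto f_j(x + tw_l)$ is identically zero, so $w_l^TC_jw_l = 0$. The left-hand side of~\eqref{lifted} is therefore $f_j(x) + \langle C_j,W\rangle = 0$. This proves the inequality, and the equality is Theorem~\ref{main}.
\end{proof}

\subsection{Finite families of cuts}

Under strict feasibility, the proof in~\cite{nrs:22} produces along the way a single cut that attains the SDP bound. Our proof does not produce such a cut, and in the generality of Theorem~\ref{main} there may be none.

\begin{example}
Take $n = 3$, $S_1 = S_2 = S_3 = \{0,1\}$, the objective $2x_1x_3$ and the single equality $x_1 + x_2 = 0$. The points of $\F$ are $x = y = (0,0,t)^T$ with $0 \le t \le 1$. The origin is feasible in~\eqref{sdp}, and every feasible matrix has $X_{11} = 0$ and hence $X_{13} = 0$. Thus $\musdp = 0$.

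A vector $d \in \D_\infty$ satisfies $(d_1 + d_2)w_1^2 + 2w_1w_3 + d_3w_3^2 \ge 0$ for all $w_1,w_3 \in \R$, which forces $d_3 > 0$. At $t = 1/2$ we get $h_d(x,y) = -d_3/4 < 0$. Every finite family of cuts therefore gives a negative bound, although $\mu_\infty = 0$.
\end{example}

\section{Conclusions}
\label{conclusions}

We gave an elementary proof that the semi-infinite relaxation of Nohra, Raghunathan and Sahinidis has the same value as its semidefinite counterpart. The proof rests on one identity, the first-order conditions of a quadratic penalty function, and compactness. It stays in the original coordinates and requires no constraint qualification. It also shows that the cuts describe the projected epigraph of the SDP exactly, and that the bounds for finite $\alpha$ converge to the SDP bound.

\end{document}
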